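# Best-case integration errors of Farey sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Farey sequences can integrate a fixed function faster than at the rate $n^{-3/2}$ that governs their maximum mean discrepancies. Apart from functions that are integrated exactly by symmetry, no element of a Matérn space of order at least one-half gains a power of $n$. For every smaller order, the Riemann hypothesis implies that a dense set of functions does so in mean square.

## 1 Introduction

Let $K$ be a positive-semidefinite kernel on $[0,1]$ with reproducing kernel Hilbert space (RKHS) $H$. The Farey sequence $F_n=(a_{i,n})_{i=1}^N$ lists the reduced fractions in $[0,1]$ with denominator at most $n$, and $N\sim 3n^2/\pi^2$. Its integration error and *maximum mean discrepancy* (MMD) are
$$
e_n(f)=\frac1N\sum_{i=1}^N f(a_{i,n})-\int_0^1 f(x)\,dx\qquad\text{and}\qquad \mathrm{MMD}(F_n)=\sup_{\|f\|_H\le1}|e_n(f)|.
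$$
Building on a theorem of Franel [6], Karvonen and Zhigljavsky [9, Thm. 2.1] proved that the Riemann hypothesis (RH) is equivalent to
$$
\mathrm{MMD}(F_n)=O(n^{-3/2+\varepsilon})\qquad\text{for every }\varepsilon>0, \tag{1.1}
$$
provided that $H\subseteq W^{1,2}([0,1])$ and that $H$ contains a suitable test function, such as $x^2$. A machine-checked proof of the RH was announced in November 2026 [1]. We have not examined it, and we state the RH as a hypothesis wherever it is used.

The MMD describes the worst integrand in $H$. This note is about the best one: *is there a function in $H$ whose error decays polynomially faster than $n^{-3/2}$?*

Call $f$ *trivial* if $f(x)+f(1-x)$ is constant. Such functions must be excluded, because the symmetry of $F_n$ gives $e_n(f)=0$. Some regularity is also needed. Bateman and Chowla [3] observed that all Riemann sums of the continuous function $\sum_k\mu(k)k^{-1}\cos 2\pi kx$ vanish, where $\mu$ is the Möbius function. Every Farey sequence therefore integrates this non-trivial function exactly. It does not belong to any of the Sobolev spaces considered below.

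Earlier work on $e_n(f)$ is mainly of two kinds. Mikolás [11], Yoshimoto [19], and Kanemitsu and Yoshimoto [8] found particular functions for which the rate in Equation (1.1) is equivalent to the RH. Codecà and Perelli [5] proved conditional upper bounds for functions with $f'\in L^p$, $1<p\le2$, that are nearly optimal for these classes; see also Weber [17]. We know of no earlier lower bound that holds for every non-trivial element of $W^{1,2}([0,1])$, and of no non-trivial example in a Sobolev RKHS that beats the exponent $3/2$.

Because the errors oscillate, we measure their decay by the *mean-square order*
$$
r(f)=\sup\Big\{r\in\mathbb R:\ \sum_{n=1}^\infty n^{2r-1}e_n(f)^2<\infty\Big\}. \tag{1.2}
$$
If $e_n(f)=O(n^{-r})$, then $r(f)\ge r$. Conversely, if $r(f)>r$, then there is $c>0$ such that $|e_n(f)|\le n^{-r}$ for all but $O(X^{1-c})$ indices $n\le X$.

We show that the answer to our question changes exactly at $W^{1,2}([0,1])$, and that it is the *rough* spaces that contain rapidly integrated functions.

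## 2 Results and remarks

For $\nu>0$, write $H_\nu=W^{\nu+1/2,2}([0,1])$. Up to norm-equivalence, this is the RKHS of the Matérn kernel of order $\nu$ [18, Cor. 10.48]. Our first theorem is unconditional. Both theorems are proved in Section 4.

**Theorem 2.1.** *Let $f\in H_\nu$ be non-trivial.*

*(a) If $\nu>1/2$, then*
$$
\liminf_{n\to\infty}n^{3/2}e_n(f)<0<\limsup_{n\to\infty}n^{3/2}e_n(f).
$$

*(b) If $0<\nu\le1/2$, then*
$$
r(f)\le\min\Big\{2,\ 1+\frac1{4\nu}\Big\}.
$$
*In particular, $r(f)\le3/2$ for every non-trivial $f\in W^{1,2}([0,1])$.*

**Theorem 2.2.** *Assume the RH, and let $0<\nu<1/2$ and $\varepsilon>0$. The functions $f\in H_\nu$ that satisfy both*
$$
r(f)\ge2-\nu-\varepsilon\qquad\text{and}\qquad e_n(f)=O(n^{-2+2\nu+\varepsilon}) \tag{2.1}
$$
*are dense in $H_\nu$. Conversely, if the functions with $r(f)>3/2$ are dense in $H_\nu$ for every $\nu\in(0,1/2)$, then the RH holds.*

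The trivial functions form a proper closed subspace, so the non-trivial functions satisfying (2.1) are dense too. Taking $\nu$ small gives non-trivial Hölder continuous functions with error $O(N^{-1+\varepsilon})$, a rate that no non-trivial smooth function attains. The theorems apply to the following kernels.

1. Suppose that $H\subseteq W^{1,2}([0,1])$, as is the case for Matérn kernels of order $\nu\ge1/2$ and for integrated Brownian motion kernels. Under the RH, Equation (1.1) for $H_{1/2}$ gives $r(f)\ge3/2$ for all $f\in H$. Theorem 2.1 gives the reverse inequality for non-trivial $f$.

2. The Gaussian kernel is not covered by [9]. Its RKHS lies in every $H_\nu$ and contains the non-trivial function $K(\cdot,0)$. Hence $\limsup n^{3/2}\,\mathrm{MMD}(F_n)>0$.

3. By the spectral characterisation in [2, Thm. 4.1], the RKHS of the energy-distance kernel $|x|^\alpha+|y|^\alpha-|x-y|^\alpha$, $0<\alpha<2$, is $\{f\in H_{\alpha/2}:f(0)=0\}$. Subtracting $f(0)$ does not change $e_n(f)$, so this kernel behaves like the Matérn kernel of order $\alpha/2$.

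These observations give the following answer to our question.

**Proposition 2.3.** *Assume the RH. If $H\subseteq W^{1,2}([0,1])$, then $r(f)=3/2$ for every non-trivial $f\in H$. The RKHS of a Matérn kernel contains a non-trivial function with $r(f)>3/2$ if and only if $\nu<1/2$. The RKHS of an energy-distance kernel contains one if and only if $\alpha<1$.*

**Remark 2.4.** A bump function supported in the gap $(0,1/n)$ shows that the MMD for $H_\nu$ is at least a constant times $n^{-1-\nu}$. As $\nu$ decreases from $1/2$, the worst case therefore deteriorates while the best case improves.

**Remark 2.5.** We determine the threshold, but not the largest order available below it. For $\nu<1/2$, the supremum of $r(f)$ over non-trivial $f\in H_\nu$ lies, under the RH, between $2-\nu$ and $\min\{2,1+1/(4\nu)\}$. These bounds differ by $\min\{\nu,(1-2\nu)^2/(4\nu)\}$, so they meet as $\nu\to0$ and agree to first order as $\nu\to1/2$. Also, Equation (2.1) beats $n^{-3/2}$ for all large $n$ only when $\nu<1/4$. For $1/4\le\nu<1/2$ it does so outside a sparse set of indices.

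## 3 Implications for Möbius inversion

The theorems have a purely arithmetic form. Write $s=\sigma+it$. For a real sequence $R=(R_d)_{d\ge1}$, put
$$
\|R\|_\nu^2=\sum_{d}d^{2\nu-1}R_d^2,\qquad D_R(s)=\sum_d R_d\,d^{-s},\qquad E_R(x)=\sum_{q\le x}(\mu*R)(q),
$$
where $*$ denotes Dirichlet convolution. Let $\ell_\nu$ be the space of sequences with $\|R\|_\nu<\infty$. For $R\in\ell_\nu$, the Cauchy–Schwarz inequality shows that $D_R$ converges absolutely when $\sigma>1-\nu$. Partial summation gives
$$
\frac{D_R(s)}{\zeta(s)}=s\int_1^\infty E_R(x)x^{-s-1}\,dx\qquad(\sigma>1). \tag{3.1}
$$

To a continuous function $f$ we associate
$$
g(x)=\frac{f(x)+f(1-x)}2-\int_0^1f(y)\,dy\qquad\text{and}\qquad R_d(f)=\sum_{k=1}^d g(k/d).
$$
The function $f-g$ is trivial. Grouping the fractions $k/d$ by reduced denominator and applying Möbius inversion yields Mikolás's identity [11, Lem. 2],
$$
Ne_n(f)=g(0)+E_R(n),\qquad R=R(f). \tag{3.2}
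$$
Consequently, for $\theta>0$, the series in Equation (1.2) converges at $r=2-\theta$ if and only if
$$
\int_1^\infty E_R(x)^2x^{-2\theta-1}\,dx<\infty. \tag{3.3}
$$

**Proposition 3.1.** *Let $0<\nu\le1/2$ and $0<\theta<1/2$.*

*(a) If a non-zero $R\in\ell_\nu$ satisfies (3.3), then $\theta\ge1-1/(4\nu)$.*

*(b) If the RH holds and $\theta>\nu$, then the sequences that satisfy (3.3) and $E_R(x)=O(x^{2\theta})$ are dense in $\ell_\nu$.*

For $f(x)=\cos2\pi x$ we have $R=(1,0,0,\dots)$, and $E_R$ is the Mertens function. Part (a) with $\nu=1/2$ says that convolving $\mu$ with a non-zero square-summable sequence never improves square-root cancellation by a power. Part (b) says that for $\nu<1/2$ an arbitrarily small $\ell_\nu$-perturbation of $(1,0,0,\dots)$ does. By Equation (3.1), the perturbed Dirichlet series continues past the critical line and vanishes at every non-trivial zero of $\zeta$.

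The closest statement we know is the uncertainty principle of Pollack and Sanna [14, Thm. 2]: *if $R\ne0$ and $\sum_q|(\mu*R)(q)|/q<\infty$, then $|R|$ has a positive mean value.* It concerns the size of $\mu*R$, whereas Proposition 3.1 concerns cancellation in its partial sums.

## 4 Proofs

We write $A\ll B$ for $A=O(B)$ and denote the divisor function by $\tau$.

### 4.1 Proof of Theorem 2.1

The first lemma passes between functions and sequences with an arbitrarily small loss of smoothness.

**Lemma 4.1.** *Let $0<\nu'<\nu<1$. The map $f\mapsto R(f)$ is bounded from $H_\nu$ to $\ell_{\nu'}$, and $R(f)=0$ only if $f$ is trivial. There is a bounded linear map $S\colon\ell_\nu\to H_{\nu'}$ such that $R(SQ)=Q$ for all $Q\in\ell_\nu$, and $SR(p)=p$ for every finite linear combination $p$ of the functions $\cos2\pi kx$, $k\ge1$.*

*Proof.* Since $g(0)=g(1)$ and $1/2<\nu+1/2<3/2$, the periodic extension of $g$ lies in the periodic Sobolev space of order $\nu+1/2$, with equivalent norm [10, Ch. 1, §11]. It is even and has mean zero. Thus
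$$
g(x)=\sum_{k\ge1}\frac{b_k}{k}\cos2\pi kx,\qquad \|g\|_{H_\nu}\asymp\|b\|_\nu,
$$
and the series converges absolutely. Summing over $x=1/d,\dots,d/d$ gives the first of the formulas
$$
R_d=\sum_{m\ge1}\frac{b_{dm}}m,\qquad b_k=\sum_{m\ge1}\frac{\mu(m)R_{km}}m. \tag{4.1}
$$
For any $c\in\ell_\nu$, the Cauchy–Schwarz inequality yields
$$
\sum_d d^{2\nu'-1}\Big(\sum_m\frac{|c_{dm}|}m\Big)^2\le\zeta(1+2\nu')\sum_k\tau(k)k^{2\nu'-1}c_k^2\ll\|c\|_\nu^2.
$$
Both transformations in (4.1) are therefore bounded from $\ell_\nu$ to $\ell_{\nu'}$. They are inverse to each other by Möbius inversion, the rearrangement being justified by $\sum_m\tau(m)|c_{km}|/m<\infty$. In particular, $R(f)=0$ forces $g=0$. We define $SR$ as the cosine series whose coefficients $b_k$ are given by the second formula. ∎

The next lemma is a version of the zero-counting argument of Bohr and Landau [4]. Hilberdink [7] used a related mean-value argument to obtain a square-root barrier for Beurling primes.

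**Lemma 4.2.** *Let $0\ne R\in\ell_\nu$ and $0<\sigma_0<1/2$. Suppose that $D=D_R$ continues holomorphically, with polynomial growth, to $\sigma\ge\sigma_0$, and that*
$$
\int_{-T}^T|D(\sigma_0+it)|\,dt\ll T\qquad(T\ge1).
$$
*Then $D/\zeta$ has a non-real pole with real part at least $1/2$.*

*Proof.* The first non-zero term of $D$ dominates for large $\sigma$. Hence there are $b\ge2$ and $c>0$ with $|D(b+iy)|\ge c$ for all real $y$. The Poisson–Jensen inequality for the half-plane $\sigma>\sigma_0$, which applies because $D$ has polynomial growth, gives
$$
\sum_{\beta+i\gamma}\frac12\log\Big(1+\frac{4(b-\sigma_0)(\beta-\sigma_0)}{(b-\beta)^2+(y-\gamma)^2}\Big)\le\log\frac1c+\frac1\pi\int_{\mathbb R}\frac{(b-\sigma_0)\log^+|D(\sigma_0+it)|}{(b-\sigma_0)^2+(t-y)^2}\,dt.
$$
The sum runs over the zeros of $D$ with $\beta>\sigma_0$, counted with multiplicity. Its terms are positive, and those with $1/2\le\beta\le1$ and $|y-\gamma|\le1$ are bounded away from zero.

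Integrate over $0\le y\le T+1$. On the right, use $\log^+|D|\le|D|$ for $|t|\le4T$ and $\log^+|D|\ll\log|t|$ elsewhere. The result is $O(T)$, so $D$ has $O(T)$ zeros with $1/2\le\beta\le1$ and $0<\gamma\le T$. By the Riemann–von Mangoldt formula and the functional equation, $\zeta$ has $\gg T\log T$ zeros there for large $T$. They cannot all be cancelled. ∎

*Proof of Proposition 3.1(a).* Suppose that $4\nu(1-\theta)>1$. By increasing $\theta$ slightly, we may assume that (3.3) also holds with a smaller exponent. Equation (3.1) then continues $G=D_R/\zeta$ holomorphically to $\sigma\ge\theta$, with $G(s)\ll|s|$. Plancherel's theorem gives
$$
\int_{-T}^T|G(\theta+it)|^2\,dt\ll T^2.
$$
Thus $D=\zeta G$ is holomorphic and of polynomial growth for $\sigma\ge\theta$. It has no pole at $s=1$ because its series converges absolutely for $\sigma>1-\nu$.

The functional equation and [16, Thm. 7.2] give $\int_{-T}^T|\zeta(\theta+it)|^2dt\ll T^{2-2\theta}$. By the Cauchy–Schwarz inequality,
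$$
\int_{-T}^T|D(\theta+it)|\,dt\ll T^{2-\theta}. \tag{4.2}
$$
Choose $\sigma_0$ with $\max\{\theta,1/2-\nu\}<\sigma_0<1/2$ and
$$
2(1-\theta)(1-\sigma_0-\nu)<\sigma_0-\theta. \tag{4.3}
$$
This is possible because at $\sigma_0=1/2$ the inequality reads $4\nu(1-\theta)>1$.

For $\operatorname{Re}s=\sigma_0$ and $X\ge1$, moving the contour in the Mellin formula for the exponential function gives
$$
D(s)=\sum_dR_d\,d^{-s}e^{-d/X}-\frac1{2\pi i}\int_{\operatorname{Re}z=\theta-\sigma_0}D(s+z)\Gamma(z)X^z\,dz.
$$
Take $X=T^{(1-\theta)/(\sigma_0-\theta)}$. By (4.2) and the exponential decay of $\Gamma$, the second term has $L^1$-norm $\ll X^{\theta-\sigma_0}T^{2-\theta}=T$ on $|t|\le T$.

For the first term we use the mean-value theorem $\int_{-T}^T|\sum_dc_dd^{-it}|^2dt\ll\sum_d(T+d)|c_d|^2$ of [12, Cor. 3]. It bounds the squared $L^2$-norm on $|t|\le T$ by a constant times
$$
\sum_d(T+d)R_d^2\,d^{-2\sigma_0}e^{-2d/X}\ll\big(T+X^{2(1-\sigma_0-\nu)}\big)\|R\|_\nu^2\ll T,
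$$
where we used $\sigma_0>1/2-\nu$ and then (4.3). The first term therefore also has $L^1$-norm $O(T)$. By Lemma 4.2, $G$ has a pole in $\sigma\ge1/2$, which is a contradiction. ∎

*Proof of Theorem 2.1.* The spaces $H_\nu$ are nested, so we may assume that $\nu<1$. By Lemma 4.1, $R=R(f)$ is non-zero and lies in $\ell_{\nu'}$ for all $0<\nu'<\nu$.

(a) Since $\nu>1/2$, the series $D_R$ converges absolutely on a half-plane $\sigma\ge\sigma_0$ with $0<\sigma_0<1/2$. By Lemma 4.2, $G=D_R/\zeta$ has a pole $\rho=\beta+i\gamma$ with $\beta\ge1/2$ and $\gamma\ne0$. It has no real pole in $[1/2,\infty)$.

Suppose that $c>0$ and $E_R(x)\le c\sqrt x$ for $x\ge x_0$. Then
$$
I(s)=\int_{x_0}^\infty\big(c\sqrt x-E_R(x)\big)x^{-s-1}dx=\frac c{s-1/2}-\frac{G(s)}s+\text{an entire function}.
$$
By Landau's theorem [13, Lem. 15.1], a Mellin integral of a non-negative function is singular at its abscissa of convergence. Hence $I$ converges for $\sigma>1/2$, and so $\beta=1/2$. The inequality $|I(\sigma+i\gamma)|\le I(\sigma)$ now gives
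$$
c\ge|\rho|^{-1}\lim_{\sigma\downarrow1/2}(\sigma-1/2)|G(\sigma+i\gamma)|>0.
$$
This lower bound does not depend on $c$, so $\limsup E_R(x)/\sqrt x>0$. Apply the same argument to $-f$ and use Equation (3.2).

(b) Suppose that $r(f)>2$. Differencing Equation (3.2) gives $\sum_qq^{\delta-1}(\mu*R)(q)^2<\infty$ for some $\delta>0$, and hence $\sum_q|(\mu*R)(q)|/q<\infty$. By the theorem of Pollack and Sanna quoted in Section 3, $|R|$ has a positive mean value. This contradicts $\sum_d|R_d|/d<\infty$. Thus $r(f)\le2$, which settles the case $\nu\le1/4$.

If $\nu>1/4$ and $r(f)>1+1/(4\nu)$, choose $\nu'<\nu$ and $\theta$ with
$$
\max\{0,2-r(f)\}<\theta<1-\frac1{4\nu'}.
$$
Then (3.3) holds, contrary to Proposition 3.1(a). ∎

### 4.2 Proof of Theorem 2.2

The construction cancels the average of $E_R$ over short intervals by adding a smooth density to $R$. Replacing that density by a sequence creates a new, smaller error, and we iterate. The RH makes the added density small through a Plancherel argument of the kind Selberg [15] used for primes in almost all short intervals.

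Until the last paragraph of this section, assume the RH. Fix $0<\nu<\theta<1/2$ and set
$$
\kappa=\nu+\theta,\qquad\lambda=\frac{\theta-\nu}{12},\qquad\delta=\frac{\kappa\lambda}4,\qquad\sigma_1=\frac12+2\lambda,\qquad a_1=\frac12-2\lambda.
$$
Implied constants may depend on these parameters.

We work with real, locally bounded functions $U$ of polynomial growth on $[0,\infty)$ that vanish on $[0,1)$. Write $\widetilde U(s)=\int_1^\infty U(x)x^{-s-1}dx$. For $\sigma>0$ and $a\ge0$, let $\|U\|_{\sigma,a}$ be the norm of $s^a\widetilde U(s)$ in the $L^2$ Hardy space of the half-plane $\operatorname{Re}s>\sigma$. By the Paley–Wiener theorem, this is equivalent to the $W^{a,2}(\mathbb R)$-norm of $y\mapsto e^{-\sigma y}U(e^y)$. We normalise it so that
$$
\|U\|_{\sigma,0}^2=\int_1^\infty U(x)^2x^{-2\sigma-1}dx,\qquad\|U\|_{\sigma,1}^2=\int_1^\infty U'(x)^2x^{1-2\sigma}dx,
$$
the second formula holding for smooth $U$.

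Let $Z(s)=(1-1/s)\zeta(s)$. Multiplication of $\widetilde U$ by $Z$ and by $1/Z$ corresponds to the operators
$$
\begin{aligned}
\mathcal ZU(x)&=\sum_{m\ge1}U(x/m)-\int_1^\infty U(x/y)\frac{\lfloor y\rfloor}y\,dy,\\
\mathcal Z^{-1}U(x)&=\sum_{m\ge1}\mu(m)U(x/m)+\int_1^\infty U(x/y)\sum_{k\le y}\frac{\mu(k)}k\,dy.
\end{aligned}
$$
Let $\omega$ be the sum of counting measure on the positive integers and Lebesgue measure on $[1,\infty)$. Since $|\sum_{k\le y}\mu(k)/k|\le1$, both operators integrate $U(x/y)$ against a signed measure dominated by $\omega$.

Under the RH, $Z$ and $1/Z$ are holomorphic and $O(|s|^\lambda)$ for $\operatorname{Re}s\ge1/2+\lambda$ [16, §14.2]. Therefore
$$
\|\mathcal Z^{\pm1}U\|_{\sigma,a}\ll\|U\|_{\sigma,a+\lambda}\qquad(\sigma\ge1/2+\lambda). \tag{4.4}
$$
This is the only use of the RH in the construction.

Finally, let $\mathcal X$ consist of the right-continuous $U$ of locally bounded variation for which there is a constant $C$ such that
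$$
|U(x)|\le Cx^\lambda\qquad\text{and}\qquad|dU|\le Cx^\lambda\,d\omega.
$$
Denote the least such $C$ by $\|U\|_{\mathcal X}$.

**Lemma 4.3.** *If $\|U\|_{\mathcal X}\le1$, then $V=\mathcal Z^{-1}U$ satisfies $\|V\|_{\sigma_1,a_1}\ll1$ and*
$$
|V(x)-V(x')|\ll x^{\lambda-\delta}(x-x'+x^\kappa)\qquad(x\ge1,\ 0\le x'\le x). \tag{4.5}
$$

*Proof.* Let $0<h\le1$. Bounding one factor of the square by the size of $U$ and the other by its variation gives
$$
\begin{aligned}
\int_0^\infty|U(xe^h)-U(x)|^2x^{-2\sigma_1-1}dx&\ll\int_0^\infty x^{\lambda-2\sigma_1-1}\int_{(x,xe^h]}z^\lambda\,\omega(dz)\,dx\\
&\ll h\int z^{-1-2\lambda}\,\omega(dz)\ll h.
\end{aligned}
$$
Thus $e^{-\sigma_1y}U(e^y)$ has bounded $L^2$-norm and $L^2$-modulus of continuity $O(h^{1/2})$. Its norm in $W^{1/2-\lambda,2}(\mathbb R)$ is therefore bounded, and (4.4) proves the first claim.

For the second claim, start from
$$
|V(x)-V(x')|\le\int|U(x/y)-U(x'/y)|\,\omega(dy).
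$$
The range $y\le x^{\kappa/2}$ contributes $\ll x^{\lambda+\kappa/2}\le x^{\lambda-\delta+\kappa}$. In the remaining range $(x/y)^\lambda\le x^{\lambda-2\delta}$, so its contribution is at most
$$
x^{\lambda-2\delta}\,(\omega\otimes\omega)\{(y,z):x'<yz\le x\}.
$$
The image of $\omega\otimes\omega$ under multiplication consists of masses $\tau(m)$ at the integers $m$ and a density that is $O(1+\log x)$ on $[1,x]$. The last measure is thus $\ll x^\delta(x-x'+1)$, which proves (4.5). ∎

**Lemma 4.4.** *For every $\eta>0$ there is $C>0$ such that each $U\in\mathcal X$ has a decomposition*
$$
U(x)=\mathcal ZB(x)+\sum_{d\le x}Q_d+U^*(x)
$$
*in which*
$$
\|B\|_{\theta,0}+\sup_{x\ge1}\frac{|B(x)|}{x^{2\theta}}\le C\|U\|_{\mathcal X},\qquad\|Q\|_\nu\le\eta\|U\|_{\mathcal X},\qquad\|U^*\|_{\mathcal X}\le\tfrac12\|U\|_{\mathcal X}.
$$

*Proof.* We may assume that $\|U\|_{\mathcal X}=1$. Let $V=\mathcal Z^{-1}U$. Fix a probability density $\varphi\in C_c^\infty(0,1)$ and a function $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(y-j)=1$. Put
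$$
\chi_j(x)=\chi(\log x-j),\qquad T_j=e^{(1-\kappa)j},\qquad V_j(x)=\int_0^1V(xe^{-u/T_j})\varphi(u)\,du.
$$
For an integer $J\ge2$ to be chosen, split $V=A+B$, where
$$
A=\sum_{j\ge J}\chi_jV_j,\qquad B=\Big(1-\sum_{j\ge J}\chi_j\Big)V+\sum_{j\ge J}\chi_j(V-V_j).
$$
The function $A$ is smooth and vanishes for $x\le e^{J-1}$. The first term of $B$ is supported in $[1,e^J]$ and is $O_J(1)$ by (4.5). Implied constants below are independent of $j$ and, unless indicated, of $J$.

*Pointwise estimates.* On the support of $\chi_j$ we have $x/T_j\asymp x^\kappa$. There (4.5) gives
$$
V_j(x)\ll x^{1+\lambda-\delta}\qquad\text{and}\qquad V(x)-V_j(x)\ll x^{\kappa+\lambda-\delta}\le x^{2\theta}.
$$
Since $\int\varphi'=0$, it also gives
$$
xV_j'(x)=T_j\int_0^1\big(V(xe^{-u/T_j})-V(x)\big)\varphi'(u)\,du\ll x^{1+\lambda-\delta}.
$$
At most two of the $\chi_j$ are non-zero at any point, and $x\chi_j'(x)\ll1$. Hence
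$$
B(x)\ll_Jx^{2\theta}\qquad\text{and}\qquad A'(x)\ll x^{\lambda-\delta}. \tag{4.6}
$$

*Mean-square estimates.* We have $\widetilde V_j(s)=\widehat\varphi(s/T_j)\widetilde V(s)$, where $\widehat\varphi(z)=\int e^{-uz}\varphi(u)\,du$. For $\operatorname{Re}z\ge0$,
$$
1-\widehat\varphi(z)\ll\min\{1,|z|\}\qquad\text{and}\qquad\widehat\varphi(z)\ll\min\{1,|z|^{-1}\}.
$$
Both $a_1$ and $1+\lambda-a_1=1/2+3\lambda$ lie in $[0,1]$. Lemma 4.3 therefore yields
$$
\|V-V_j\|_{\sigma_1,0}\ll T_j^{-a_1},\qquad\|V_j\|_{\sigma_1,1+\lambda}\ll T_j^{1/2+3\lambda}.
$$
Translates of a fixed test function are uniformly bounded multipliers on $W^{a,2}(\mathbb R)$. Thus, for fixed $\sigma$ and $a$ and any $Y$, we have $\|\chi_jY\|_{\sigma,a}\ll e^{(\sigma_1-\sigma)j}\|Y\|_{\sigma_1,a}$. Our parameters satisfy
$$
\begin{aligned}
\sigma_1-\theta-(1-\kappa)a_1&\le\kappa/2-\theta+4\lambda=-2\lambda,\\
\sigma_1-(1-\nu)+(1-\kappa)(1/2+3\lambda)&\le\nu-\kappa/2+5\lambda=-\lambda.
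\end{aligned}
$$
It follows that $\|\chi_j(V-V_j)\|_{\theta,0}$ and $\|\chi_jV_j\|_{1-\nu,1+\lambda}$ are both $O(e^{-\lambda j})$. Summing over $j\ge J$ gives
$$
\|B\|_{\theta,0}\ll_J1\qquad\text{and}\qquad\|A\|_{1-\nu,1+\lambda}\ll e^{-\lambda J}. \tag{4.7}
$$

*Discretisation.* The function $W=\mathcal ZA$ is smooth and vanishes for $x\le e^{J-1}$. By (4.6) and $\delta<\lambda$,
$$
W'(x)\ll x^{\lambda-\delta}\int y^{-1-\lambda+\delta}\,\omega(dy)\ll x^{\lambda-\delta}.
$$
In view of the support of $W$, this gives $W'(x)\ll e^{-\delta J}x^\lambda$. Because $1-\nu\ge1/2+\lambda$, Equations (4.4) and (4.7) give
$$
\int_1^\infty W'(x)^2x^{2\nu-1}dx=\|W\|_{1-\nu,1}^2\ll e^{-2\lambda J}.
$$
Set $Q_d=W(d)-W(d-1)$ and $U^*(x)=W(x)-W(\lfloor x\rfloor)$. Then $U=\mathcal ZB+W$ is a decomposition of the required form.

The mean-square bound for $W'$ and the Cauchy–Schwarz inequality imply $\|Q\|_\nu\ll e^{-\lambda J}$. The measure $dU^*$ has density $W'$ and masses $-Q_d$ at the integers, so the pointwise bound for $W'$ implies $\|U^*\|_{\mathcal X}\ll e^{-\delta J}$. Taking $J$ large in terms of $\eta$ completes the proof. ∎

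*Proof of Proposition 3.1(b).* It suffices to approximate a finitely supported sequence $P$. The function $U_0(x)=\sum_{d\le x}P_d$ lies in $\mathcal X$. Fix $\eta>0$ and apply Lemma 4.4 repeatedly to obtain
$$
U_k(x)=\mathcal ZB_k(x)+\sum_{d\le x}Q_d^{(k)}+U_{k+1}(x),\qquad\|U_k\|_{\mathcal X}\le2^{-k}\|U_0\|_{\mathcal X}.
$$
Define $B=\sum_kB_k$ and $R=P-\sum_kQ^{(k)}$. Both series converge geometrically in the norms of the lemma. Hence
$$
\|R-P\|_\nu\le2\eta\|U_0\|_{\mathcal X},\qquad\|B\|_{\theta,0}<\infty,\qquad B(x)=O(x^{2\theta}).
$$
The series for $B$ converges uniformly on bounded sets, so we may sum the decompositions to get $\sum_{d\le x}R_d=\mathcal ZB(x)$. Taking Mellin transforms for $\sigma>1$ gives $D_R(s)/s=Z(s)\widetilde B(s)$. By Equation (3.1),
$$
\widetilde E_R(s)=\Big(1-\frac1s\Big)\widetilde B(s).
$$
The multiplier is bounded for $\sigma\ge\theta$, which proves (3.3). Moreover,
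$$
E_R(x)=B(x)-\int_1^xB(y)\,\frac{dy}y=O(x^{2\theta})
$$
for almost every $x$. The bound holds for all $x$ because $E_R$ is constant on each interval $[n,n+1)$. Since $\eta$ is arbitrary, the proposition follows. ∎

*Proof of Theorem 2.2.* Choose $\nu<\nu_1<\theta<1/2$ with $2\theta<2\nu+\varepsilon$. By the proof of Lemma 4.1, the functions $f_0+p$ with $f_0\in H_\nu$ trivial and $p$ a mean-zero cosine polynomial are dense in $H_\nu$.

By Proposition 3.1(b), there are sequences $R$ arbitrarily close to $R(p)$ in $\ell_{\nu_1}$ that satisfy (3.3) and $E_R(x)=O(x^{2\theta})$. By Lemma 4.1, $f=f_0+SR$ is then arbitrarily close to $f_0+p$ in $H_\nu$, and $R(f)=R$. Equations (3.2) and (3.3) give $r(f)\ge2-\theta$ and $e_n(f)=O(n^{2\theta-2})$, which imply (2.1).

For the converse, suppose that $\zeta(\rho)=0$ with $\beta=\operatorname{Re}\rho>1/2$, and take $\nu\in(1-\beta,1/2)$. By Lemma 4.1, the functional $f\mapsto D_{R(f)}(\rho)$ is continuous on $H_\nu$. It equals one at $\cos2\pi x$. If $r(f)>3/2$, then $D_{R(f)}/\zeta$ is holomorphic for $\sigma>1/2$ by Equations (3.1) and (3.3), so the functional vanishes at $f$. Such functions are therefore not dense in $H_\nu$. ∎
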